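# Hankel Tensor Completion in Time Subpolynomial in the Signal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to logarithmic factors, $s$ spectrally sparse signals of length $n$ with common frequencies are determined by about $s$ random entries. Yet the fastest known completion algorithm takes time of order $s+n$. We ask whether the term $n$ is necessary, and show that it is not. For fixed rank, incoherence and condition number, our algorithm completes the Hankel tensor from uniformly random entries in time $\tilde O(s)+n^{o(1)}$. The modes may be off the grid, damped and unseparated. When the signal is spread over the channels, the time is $\tilde O(s)+n^{O(1/\log\log s)}$, which is nearly linear in the number of observations once $s\ge n^{C/\log\log n}$. Conversely, if learning with errors is exponentially hard, every algorithm needs time $n^{\Omega(1/\log\log n)}$, even for one tone in white Gaussian noise of any fixed level. For noisy data, near-linear time therefore begins at $s=n^{\Theta(1/\log\log n)}$ channels.

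**Index Terms.** Multiple measurement vectors, Hankel tensor completion, sublinear algorithms, learning with errors

## I. Introduction

We consider $s$ signals, or channels, that share $r$ complex exponentials. They form the rows of

$$X_\star=\sum_{k=0}^{r-1}b_k\,a(p_k)^T\in\mathbb C^{s\times n},\qquad a(p)=[1,p,\dots,p^{n-1}]^T,\qquad p_k=e^{\imath2\pi f_k-\tau_k}. \tag{1}$$

Multi-measurement spectral compressed sensing asks for $X_\star$ given $m$ of its entries at random positions. The positions are imposed on the algorithm, as they are when data have been lost.

Li, Zhang, Wu and Cui [1] lift $X_\star$ to the tensor $\mathcal Z_\star=\mathcal H(X_\star)\in\mathbb C^{n_1\times n_2\times s}$, where $n_1+n_2=n+1$ and

$$\mathcal Z_\star(i,j,l)=X_\star(l,i+j).$$

Their algorithm ScalHT works on the Tucker factors of this tensor. With rank and logarithms suppressed, it lowers the cost from $sn$ to $s+n$ and needs only about $s$ observations.

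For $s\ll n$, this leaves a mismatch. The input has size about $s$. The answer is described by $(s+1)r$ parameters. Only the computation has size $n$. *Is the term $n$ an intrinsic cost of the problem?*

### A. Contributions

1) We give an algorithm, SieveHT, that replaces $n$ by $n^{o(1)}$ in both time and storage (Theorem 1). It uses the random sampling model and the incoherence condition of [1]. Its output is a short description from which any entry can be evaluated.

2) We show that additional channels reduce the cost of the frequency search. If the third Tucker factor is incoherent, this cost is $n^{O(1/\log\log s)}$, and $O(s\log(s/\varepsilon))$ observations give relative error $\varepsilon$ on exact data (Corollary 1).

3) We prove a matching conditional lower bound for white Gaussian noise (Theorem 2). For $\exp(\sqrt{\log n})\le s\le n$, the optimal time in the setting of 2), with noisy data, is $\tilde\Theta(s)+n^{\Theta(1/\log\log n)}$.

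**Table I.** Running times for $s\le n$ and fixed rank, incoherence and condition number. Logarithmic factors are omitted.

| Algorithm | Time | Additional condition |
|---|---|---|
| Atomic norm minimization [2] | $(sn)^3$ | |
| AM-FIHT [3] | $sn$ | |
| ScalHT [1] | $s+n$ | |
| SieveHT | $s+n^{O(1/\log\log\log n)}$ | |
| SieveHT | $s+n^{O(1/\log\log s)}$ | incoherent third factor |
| Lower bound | $s+n^{\Omega(1/\log\log n)}$ | noisy data, Assumption 1 |

### B. Related work

The closest work is [1]. Earlier convex and nonconvex methods [2]–[5] store vectors or factors of length proportional to $n$. So do recent Hankel methods with improved rank dependence or quadratic convergence [6].

Sparse Fourier algorithms depend only polylogarithmically on the bandwidth, even without frequency separation [7], [8]. However, they choose their own sampling times. Zou's algorithm [9] tolerates missing data, but its cost grows as the observed fraction decreases. Here that fraction is about $1/n$.

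Our frequency search comes from learning theory and cryptanalysis. The sieve is due to Blum, Kalai and Wasserman [10], and its combination with sample amplification is due to Lyubashevsky [11]. Feldman et al. [12] used it to find large Fourier coefficients on the Boolean cube. On cyclic groups, related ideas appear in Bleichenbacher's attack [13] and in Akavia's study of noisy characters [14]. The search through residue classes follows Kushilevitz and Mansour [15].

We claim none of these devices as new. They concern a single function on a finite group. In (1), each channel has its own unknown amplitudes and few observations, the modes are not characters, and the signal is wanted to arbitrary accuracy. To pass between the two settings we use products at random lags, as in covariance methods [2], and polynomially modulated tones, as in [7].

The lower bound starts from Regev's learning with errors (LWE) problem [16] and its one-dimensional form due to Brakerski et al. [17]. That form has noise in the phase. We convert it to additive Gaussian noise using planar Brownian motion, a relation that goes back to Hartman and Watson [18].

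**Notations.** We write $[n]=\{0,\dots,n-1\}$ and $\mathrm e(t)=e^{\imath2\pi t}$. The mode-$i$ unfolding is $\mathcal M_i$. The Euclidean or spectral norm is $\|\cdot\|$, and $\|\cdot\|_{2,\infty}$ is the largest row norm. The row space of $X_\star$ is $\mathcal S$, and its $l$-th row is $x_l$. The letters $c,C$ denote positive absolute constants that may change, and $\tilde O$ hides powers of $\log(sn)$.

## II. Model Formulation and Algorithm

### A. Problem formulation

We assume that $n\ge2$, $\tau_k\ge0$ and $r\le\min\{n_1,n_2\}$, that the $p_k$ are distinct, and that the $b_k$ are linearly independent. Then $\mathcal Z_\star$ has multilinear rank $(r,r,r)$ [1, Lemma 1], and $\mathcal S$ is spanned by the $a(p_k)^T$.

Let $L_\star,R_\star,V_\star$ be orthonormal bases for the column spaces of the three unfoldings. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values among these unfoldings.

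**Definition 1 (Parameters).** The numbers $\rho,\kappa,\alpha$ satisfy

$$\max\{\|L_\star\|_{2,\infty}^2,\|R_\star\|_{2,\infty}^2\}\le\frac\rho n,\qquad \frac{\sigma_{\max}}{\sigma_{\min}}\le\kappa,\qquad \|V_\star\|_{2,\infty}^2\le\alpha\le1 .$$

In the notation of [1], $\rho=\mu_0c_{\mathrm s}r\ge r$. The choice $\alpha=1$ is always valid, and an incoherent $V_\star$ allows $\alpha=O(r/s)$.

We receive $m$ independent observations $(l,j,y)$, where $(l,j)$ is uniform on $[s]\times[n]$ and $y=X_\star(l,j)+\xi$. Given $(l,j)$, the noise satisfies

$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^4\le\sigma^4,\qquad \sigma^2\le\|X_\star\|_F^2/(sn). \tag{2}$$

This includes exact data, and it allows noise as strong as the signal.

The algorithm knows $r,\rho,\kappa,\alpha,\sigma$ and an accuracy $\varepsilon\in(0,1/2]$. As in [1], we count arithmetic operations. Elementary functions and random draws have unit cost, and an $N\times N$ SVD costs $O(N^3)$. The algorithm commutes with rescaling, so **all lemmas use the normalization $\|X_\star\|_F^2=n$**.

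Let $Q$ be the power of two in $[4n,8n)$, and let $\omega_k\in\mathbb Z_Q$ be an integer nearest to $Qf_k$. Put

$$\gamma=(2\rho\kappa)^{-2},\qquad \Theta=2\rho\kappa\log(n/\varepsilon),\qquad \Gamma=\frac{m}{s\alpha}.$$

Each mode occupies at least $1/\alpha$ channels, so $\Gamma$ measures how many observations carry it.

**Lemma 1 (Consequences of incoherence).**

a) Every $x\in\mathcal S$ satisfies $|x(j)|^2\le\rho\|x\|^2/n$. If $n\ge2\rho$, then $\tau_k\le\rho/n$.

b) $\sigma_r^2(X_\star)\ge n/(2\rho\kappa^2)$.

c) Put $c_l(\omega)=\frac1n\sum_jx_l(j)\,\mathrm e(-\omega j/Q)$. Then $\sum_l|c_l(\omega_k)|^2\ge\gamma$ for every $k$.

*Proof.* See Appendix A. ∎

Part c) uses the conditioning of the third unfolding. It says that every mode is visible in the joint power spectrum, however close the other modes are.

### B. Algorithm: SieveHT

The algorithm first finds a short list containing every $\omega_k$. It then works in a subspace of dimension polynomial in $\Theta$. Set

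$$t=\lceil\rho\rceil,\qquad G=\Big\lfloor\frac{m}{4s(t+2)}\Big\rfloor,\qquad T=\Big\lceil\log_2\frac{200}{\varepsilon^2}\Big\rceil,\qquad \hat m=\Big\lfloor\frac m{12sT}\Big\rfloor .$$

From each channel, reserve $G$ groups of $t+2$ observations and $3T$ batches of $\hat m$ observations, all disjoint.

**Algorithm 1 (SieveHT).**

1. *Pairing.* For each group, use its first $t$ values to form the weight
$$w=\frac{16}{\gamma}\Big(\sigma^2+\frac1t\sum_{i=1}^t|y_i|^2\Big).$$
Replace each of the last two observations, independently with probability $1-n/Q$, by the value $0$ at a uniform time in $\{n,\dots,Q-1\}$. Set either value to $0$ if its squared modulus exceeds $w$. From the resulting pairs $(j,\tilde y)$ and $(j',\tilde y')$, record
$$\lambda=j-j'\bmod Q,\qquad u=\tilde y\,\overline{\tilde y'}/w,$$
with $u=0$ if $w=0$. Let $\pi$ be the distribution that selects a record $(\lambda,u)$ with probability proportional to its weight.

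2. *Sieve.* Apply Lemma 3 to $\pi$, with $\theta_0$ and $\eta$ from Lemma 2. This gives a list $\Lambda\subset\mathbb Z_Q$.

3. *Dictionary.* With $D=\lceil C\rho\log(n/\varepsilon)\rceil$, define
$$\mathcal U=\operatorname{span}\big\{\big((j/n)^i\,\mathrm e(\omega j/Q)\big)_{j\in[n]}:\ \omega\in\Lambda,\ i\in[D]\big\}.$$
Let the rows of $U^H$ be an orthonormal basis of $\mathcal U$. Only the rows $g_j=\sqrt n\,U(j,:)$ at observed times are computed.

4. *Refinement.* Start from $\hat Z=0$. Given $\hat Z$ with rows $\hat z_l$, a fresh batch from each channel defines the matrix $\mathcal Y(\hat Z)$ with rows
$$\hat z_l+\frac1{\hat m}\sum_{(j,y)\text{ in the batch of channel }l}\big(y-\hat z_lg_j^H\big)g_j. \tag{3}$$
Repeat the following $T$ times.
   - From three fresh batches, form $A=\mathcal Y(0)$, $Y=\mathcal Y(\hat Z)$ and $Y'=\mathcal Y(\hat Z)$.
   - Let $P$ project onto the top $r$ right singular vectors of $A^HY$.
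   - Set $\hat Z\leftarrow Y'P$.

*Output:* $\hat X=\sqrt n\,\hat ZU^H$, in factored form.

If $n<(2\rho\kappa)^{C_1}$ for a large absolute constant $C_1$, we skip steps 1–3 and take $U=I_n$. Section III concerns the other case.

## III. Fast Computation

### A. Key computational technique

*The product of two observations from one channel cancels that channel's unknown phase. All channels can therefore be pooled into noisy samples of one autocorrelation. Products of these samples reach lags in successively smaller subgroups of $\mathbb Z_Q$, where the frequencies can be read a few digits at a time.*

For a distribution $\pi$ on pairs $(\lambda,u)$ with $\lambda\in\mathbb Z_Q$ and $|u|\le1$, define

$$\phi(\omega)=\mathbb E_\pi\big[u\,\mathrm e(-\omega\lambda/Q)\big],\qquad \psi(\omega)=\mathbb E_\pi\,\mathrm e(-\omega\lambda/Q).$$

The function $\phi$ carries the signal, while $\psi$ measures how far the lags are from uniform.

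**Lemma 2 (Pairing).** Suppose $m\ge C_0s\rho$ and $\Gamma\ge\Theta^{C_0}$ for a large absolute constant $C_0$. With probability at least $0.98$, the distribution from step 1 satisfies

$$\min_k|\phi(\omega_k)|\ge\theta_0:=c\gamma^2,\qquad \max_{\omega\ne0}|\psi(\omega)|\le\eta:=\min\{\Gamma,n\}^{-1/4}.$$

*Proof.* See Appendix B-A. ∎

The signal level $\theta_0$ does not depend on $s$, whereas $\eta$ decreases as $\Gamma$ grows. The gap between them controls the running time.

**Lemma 3 (Sieve).** Let $0<\theta_0\le1/2$ and $1/Q\le\eta\le\theta_0^2/8$. Suppose $\pi$ can be sampled in unit time and $|\psi(\omega)|\le\eta$ for $\omega\ne0$. Put $\chi_0=\log(1/\eta)/\log(1/\theta_0)$. In time

$$O\big(Q^{\,4/\log_2\chi_0+40/\sqrt{\chi_0}}\log^2Q\big),$$

one can find, with probability at least $0.99$, a list of at most $8/\theta_0^2$ elements that contains every $\omega$ with $|\phi(\omega)|\ge\theta_0$.

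*Proof.* See Appendix B-B. ∎

### B. Computation without vectors of length n

**Lemma 4 (Dictionary).** Suppose $\Lambda$ contains every $\omega_k$. Put $N=|\Lambda|D$ and $\delta=\varepsilon/(20n)$.

a) Every $x\in\mathcal S$ satisfies $\|x-xUU^H\|\le\delta\|x\|$.

b) Every $j\in[n]$ satisfies $\|g_j\|^2\le\mu_1:=CN^2\log n$.

c) After preprocessing polynomial in $N$ and $\log n$, each $g_j$ costs $O(N^2)$ operations.

*Proof.* See Appendix B-C. ∎

## IV. Theoretical Results

### A. Recovery and running time

**Theorem 1 (Recovery guarantee).** There are absolute constants $C_0,C$ with the following property. Suppose

$$m\ge C_0\,s\big(\rho\log(1/\varepsilon)+\log s\big)\qquad\text{and}\qquad\Gamma\ge\Theta^{C_0}. \tag{4}$$

Then, with probability at least $0.9$, SieveHT returns $\hat X$ with

$$\|\hat X-X_\star\|_F\le\varepsilon\|X_\star\|_F+C\sigma\sqrt{sn}\left(\sqrt{\frac{s\rho\log(1/\varepsilon)}m}+\Gamma^{-1/4}\right). \tag{5}$$

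Its time and storage are at most

$$\Theta^C\big(m+n^{C/\log\chi}\big),\qquad\text{where}\quad \chi=2+\frac{\log\min\{\Gamma,n\}}{\log(2\rho\kappa)}. \tag{6}$$

The output occupies $sr+\Theta^C$ numbers, and each entry of $\hat X$ costs $\Theta^C$ operations.

*Proof.* By (4) and Chernoff's bound, every channel receives at least $m/(2s)$ observations with probability at least $0.99$. Condition on such a sequence of channel indices. The reserved observations are then independent, and their times are uniform.

Suppose first that $n\ge(2\rho\kappa)^{C_1}$. Step 1 costs $O(m)$, including an alias table for sampling from $\pi$. For large $C_1$ and $C_0$, the parameters in Lemma 2 satisfy $1/Q\le\eta\le\theta_0^2/8$ and $\chi_0\ge\max\{2,c\chi\}$. Lemma 3 therefore returns, within the time (6), a list of size $O(\gamma^{-4})$ containing every $\omega_k$. Lemma 4 then applies with $N,\mu_1\le\Theta^C$.

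If $n<(2\rho\kappa)^{C_1}$, the matrix $U=I_n$ has the same properties with $N=\mu_1=n$. In both cases the exponent bounding $\mu_1$ is independent of $C_0$, so Lemma 5 in Appendix C gives (5).

Step 4 costs $O(mN^2+TN^3)$. Its result has rank at most $r$, which gives the output size. The failure probabilities sum to less than $0.1$. Any run that exceeds (6) is stopped. ∎

**Corollary 1.** Let $\rho$ and $\kappa$ be fixed, $s\le n$, and $\varepsilon\ge n^{-O(1)}$. Constants here may depend on the fixed parameters.

a) For arbitrary $V_\star$, $m=s(\log n)^{C}$ observations suffice, and the time is $\tilde O(s)+n^{O(1/\log\log\log n)}$.

b) If $\alpha=O(1/s)$ and $s\ge(\log n)^C$, then $m=O(s\log(s/\varepsilon))$ observations suffice, and the time is $\tilde O(s)+n^{O(1/\log\log s)}$. This is $\tilde O(s)$ when $s\ge n^{C/\log\log n}$.

*Proof.* Here $\Theta=O(\log n)$. In a), take $\alpha=1$, which gives $\chi=\Omega(\log\log n)$. In b), $\Gamma=\Omega(s)$ and $\chi=\Omega(\log s)$. Finally, $s\ge n^{1/\log\log n}$ implies $\log\log s\ge\frac12\log\log n$ for large $n$. ∎

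**Remark 1 (The third factor).** The guarantee in [1] makes no use of the incoherence of $V_\star$. In Theorem 1, this quantity sets the exponent of the running time. Moreover, once $1/\alpha\ge\Theta^{C_0}$, the second condition in (4) is automatic. The sample size is then linear in $\rho$ and free of $\kappa$ and $n$, whereas [1] requires order $s\rho r^2\kappa^2\log(sn)$.

**Remark 2 (Growing rank).** The parameters need not be fixed. If $\rho\kappa\log(1/\varepsilon)=n^{o(1)}$ and $\Gamma=n^{\Omega(1)}$, then (6) is $m\,n^{o(1)}$.

### B. A matching lower bound

For a dimension $d$, let $q=d^4$. An LWE sample with secret $z\in\mathbb Z^d$ is a pair

$$\big(v,\ \langle v,z\rangle/q+e\bmod1\big),$$

where $v$ is uniform on $\mathbb Z_q^d$ and $e$ is an independent centered Gaussian of standard deviation $d^{-3}$.

**Assumption 1 (Exponential hardness of LWE).** For some $c_0>0$, no algorithm of running time $2^{c_0d}$ distinguishes LWE samples from uniform pairs with advantage $1/2$, for all large $d$ and all secrets with $\|z\|\le d^2$.

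This is the usual exponential hardness assumption with polynomial modulus, in its short-secret form [16], [17]. It is understood in the same machine model as the completion algorithm. We use the following published result, specialized to these parameters.

**Fact 1 ([17, Corollary 3.4 and Lemma 3.5]).** Let $n=q^d$. There is an efficient randomized map from $\mathbb Z_q^d\times\mathbb R/\mathbb Z$ to $\mathbb Z_n\times\mathbb R/\mathbb Z$ with the following properties, each up to total variation $O(2^{-d})$.

- A uniform pair is sent to a uniform pair.
- An LWE sample with $\|z\|\le d^2$ is sent to $(j,\ fj+e'\bmod1)$. Here $j$ is uniform, and $e'$ is an independent centered Gaussian of variance $O(d^{-3})$. This variance and $f\in n^{-1}\mathbb Z$ depend only on $z$.

**Theorem 2 (Lower bound).** Under Assumption 1, there is $c>0$, depending only on $c_0$, such that the following holds. Fix any $\sigma_0\in(0,1/2]$ and any efficiently computable $s(n)\le m(n)$. Consider the signals $X_\star(l,j)=\mathrm e(fj)$, observed in independent $\mathcal{CN}(0,\sigma_0^2)$ noise. No algorithm of running time $n^{c/\log\log n}$ achieves

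$$\|\hat X-X_\star\|_F\le\tfrac12\|X_\star\|_F$$

with probability $2/3$ for every $f$ and all large $n$. The time bound covers reading the observations, and also evaluating any one entry of $\hat X$.

*Proof.* Suppose such an algorithm exists, and take $n=q^d$. Its time is at most $T_0=e^{4cd}$, so $m\le T_0$. Put $h=(dT_0)^{-2}$ and $M=\lceil C\log(1/h)\rceil$. Apply Fact 1 to obtain $m+M$ pairs $(j,\varphi)$, and attach an independent uniform channel index $l$ to each.

In the LWE case, the noise in the angle $2\pi\varphi$ has an unknown variance $\nu\le\nu_0=O(d^{-3})$. For every multiple $\nu'$ of $h$ in $[0,\nu_0]$, perform the following test.

1. Apply the map of Lemma 6 in Appendix D, with parameter $\nu'$, to the first $m$ values $\mathrm e(\varphi)$.
2. Run the completion algorithm on the results. Any computation exceeding $T_0$ steps is stopped and returns zero.
3. Let $\tilde X$ be $\hat X$ with its entries projected onto the unit disc. Average $\operatorname{Re}(\mathrm e(-\varphi)\tilde X(l,j))$ over the other $M$ pairs.

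Accept if one of these averages exceeds $1/4$.

For uniform pairs, the terms in each average are bounded and centered, given $\tilde X$. Hoeffding's inequality and a union bound give acceptance probability at most $0.01$.

For LWE pairs, consider $\nu'=h\lfloor\nu/h\rfloor$. By Lemma 6, the converted data differ from the stated observation model in total variation by at most

$$m\big(O(\sqrt h/\sigma_0^2)+e^{-\Omega(d^3)}\big)=o(1).$$

The algorithm thus succeeds with probability $2/3-o(1)$. Projection onto the disc does not increase the error, so on success $\operatorname{Re}\langle X_\star,\tilde X\rangle\ge sn/2$. The average in step 3 then has mean at least $e^{-\nu/2}/2\ge0.4$. It exceeds $1/4$ with probability at least $0.99$.

For small $c$, the errors from Fact 1 sum to $o(1)$. The test has advantage above $1/2$ and runs in time polynomial in $dT_0$. For small enough $c$, this contradicts Assumption 1. ∎

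With balanced $n_1,n_2$, these signals have $r=\kappa=1$, $\rho=2$ and $\alpha=1/s$, and their noise satisfies (2). Corollary 1(b) therefore covers them. Together, the two results give the optimal time stated in Section I-A. They also locate the onset of near-linear time at $s=n^{\Theta(1/\log\log n)}$.

**Remark 3 (Noise).** Theorem 2 would be false with $\sigma_0=0$. For one exact tone, two observations from a channel give a power of $p_0$, and Euclid's algorithm on coprime exponents recovers $p_0$. We prove no lower bound for exact data of higher rank.

## V. Conclusions

Completing a Hankel tensor from random entries does not require time proportional to the signal length, or to any fixed power of it. With many incoherent channels and noisy data, the remaining cost is $n^{\Theta(1/\log\log n)}$, the lower bound being conditional on LWE.

These results are asymptotic. The constants and the powers of $\rho\kappa$ are large, and we make no claim about speed at the sizes simulated in [1]. For polylogarithmically many channels, a gap remains between the exponents $1/\log\log\log n$ and $1/\log\log n$.

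## Appendix A: Proof of Lemma 1

a) Every length-$n_1$ window of $x\in\mathcal S$ lies in the range of $L_\star$, and every time belongs to such a window. The first claim follows from Cauchy–Schwarz. Applying it to $a(p_k)$ at $j=0$ gives

$$n/\rho\le\|a(p_k)\|^2\le1+1/(2\tau_k), \tag{7}$$

which proves the second claim.

b) The first row of $\mathcal M_1(\mathcal Z_\star)$ and the last row of $\mathcal M_2(\mathcal Z_\star)$ together contain every entry of $X_\star$. Hence $n=\|X_\star\|_F^2\le2\rho\sigma_{\max}^2/n$. The columns of $\mathcal M_3(\mathcal Z_\star)$ are those of $X_\star$, each repeated at most $n$ times. Hence

$$\sigma_r^2(X_\star)\ge\sigma_{\min}^2/n\ge n/(2\rho\kappa^2).$$

c) Put $a=a(p_k)$ and $v=(\mathrm e(-\omega_kj/Q))_{j\in[n]}$. Since $Q\ge4n$, every term of $a^Tv$ has argument in $[-\pi/4,\pi/4]$. As $|p_k|\le1$, this gives $|a^Tv|\ge\|a\|^2/\sqrt2$. The vector $\bar a$ lies in the range of $X_\star^H$. By b) and (7),

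$$n^2\sum_l|c_l(\omega_k)|^2=\|X_\star v\|^2\ge\sigma_r^2(X_\star)\frac{|a^Tv|^2}{\|a\|^2}\ge\frac{n}{2\rho\kappa^2}\cdot\frac n{2\rho}=\gamma n^2.\qquad∎$$

For later use, put $v_l=\|x_l\|^2/n+\sigma^2$. Since $X_\star=V_\star V_\star^HX_\star$, we have $\|x_l\|^2\le\alpha n$. Also $\sigma^2\le1/s\le\alpha$. Thus

$$v_l\le2\alpha,\qquad 1\le\sum_lv_l\le2. \tag{8}$$

## Appendix B: Fast Computation

### A. Proof of Lemma 2

Put $K=16/\gamma$ and consider a group from channel $l$. We may assume $v_l>0$, since other groups contribute zero. By Lemma 1(a) and (2),

$$\|x_l\|^2/n\le\mathbb E|y|^2\le v_l,\qquad \mathbb E|y|^4\le8\rho v_l^2.$$

Since $t\ge\rho$, it follows that

$$Kv_l\le\mathbb Ew\le2Kv_l,\qquad\operatorname{Var}w\le8K^2v_l^2.$$

The Paley–Zygmund inequality gives $\mathbb P(w\ge Kv_l/2)\ge1/36$. Summing over all groups and using (8), we also get

$$KG\le\mathbb E\sum w\le4KG,\qquad\sum\mathbb Ew^2\le48K^2G\alpha. \tag{9}$$

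Given $w$, the last two observations are independent and identically distributed. Therefore

$$\mathbb E\big[wu\,\mathrm e(-\omega\lambda/Q)\mid w\big]=(n/Q)^2|c_{l,w}(\omega)|^2\ge0,$$

where, for an unmodified observation $(j,y)$ of channel $l$,

$$c_{l,w}(\omega)=\mathbb E\big[y\,\mathbf 1_{\{|y|^2\le w\}}\,\mathrm e(-\omega j/Q)\mid w\big].$$

In particular, a group whose weight is too small cannot cancel the others in expectation. If $w\ge Kv_l/2$, then

$$|c_{l,w}(\omega)-c_l(\omega)|\le v_l/\sqrt w\le\sqrt{2v_l/K},$$

so $|c_{l,w}(\omega)|^2\ge|c_l(\omega)|^2/2-2v_l/K$. Lemma 1(c) now yields

$$\mathbb E\sum wu\,\mathrm e(-\omega_k\lambda/Q)\ge\frac{G}{64\cdot36}\Big(\frac\gamma2-\frac4K\Big)=cG\gamma .$$

The groups are independent, $|u|\le1$, and $\alpha/G\le C\rho/\Gamma$. Apply Chebyshev's inequality with (9). Except with probability $O(r\rho\gamma^{-4}/\Gamma)$, all $r$ of these sums have modulus at least $cG\gamma/2$, and $KG/2\le\sum w\le5KG$. This proves the bound on $\phi$.

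Given all the weights, the lags are independent and exactly uniform on $\mathbb Z_Q$. By Markov's inequality, $\sum w^2\le CK^2G\alpha$ with probability at least $0.995$. Hoeffding's inequality and a union bound give, with a further failure probability of at most $0.005$,

$$\max_{\omega\neq0}|\psi(\omega)|\le C\sqrt{\alpha\log Q/G}\le\Gamma^{-1/4}.\qquad∎$$

### B. Proof of Lemma 3

The hypotheses give $2\le\chi_0\le\log_2Q$. Within this proof, set

$$a=\lceil\tfrac12\log_2\chi_0\rceil,\qquad B=2^{\lceil(\log_2Q)/a\rceil},\qquad J=\Big\lceil\frac{3\log Q}{\log(1/\eta)}\Big\rceil,$$

$$\theta=\theta_0^{(J+1)2^a},\qquad M=\lceil C(B+\theta^{-2})\log Q\rceil.$$

If $8^aM>Q$, take all of $\mathbb Z_Q$ as candidates and go to step 4. Otherwise proceed as follows.

*1) Amplification.* Draw $J$ independent pairs from $\pi$, add their lags and multiply their labels $u$. The result has transforms $\phi^J$ and $\psi^J$. By Fourier inversion, each lag has probability within $\eta^J\le Q^{-3}$ of $1/Q$.

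Let $\pi_0$ have an exactly uniform lag and the same conditional law of the label. We use at most $8^aM\le Q$ amplified pairs, so treating them as samples of $\pi_0$ changes probabilities by at most $1/Q$. Also $\theta\ge Q^{-1/2}$. Whenever $|\phi(\omega)|\ge\theta_0$, the transform $\phi_0$ of $\pi_0$ therefore satisfies

$$|\phi_0(\omega)|\ge\theta_0^J-Q^{-2}\ge\theta_0^{J+1}.$$

*2) Sieving.* Let $H_i$ be the subgroup of $\mathbb Z_Q$ generated by $B^i$, so that $H_a=\{0\}$. Suppose $\pi_i$ has lags uniform on $H_i$. Choose a uniform coset of $H_{i+1}$ in $H_i$. Draw $(\lambda,u)$ and $(\lambda',u')$ independently from $\pi_i$ conditioned on this coset. Let $\pi_{i+1}$ be the law of $(\lambda-\lambda',u\overline{u'})$.

Its lags are uniform on $H_{i+1}$. By Jensen's inequality,

$$\phi_{i+1}(\omega)=\mathbb E\,\big|\mathbb E_{\pi_i}[u\,\mathrm e(-\omega\lambda/Q)\mid\text{coset}]\big|^2\ge|\phi_i(\omega)|^2 .$$

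Thus $|\phi(\omega)|\ge\theta_0$ implies $|\phi_i(\omega)|\ge\theta$ at every level.

To produce $M'\ge M$ samples of $\pi_{i+1}$, choose $M'$ independent uniform cosets. For each, take the next two unused samples of $\pi_i$ that lie in it. With an infinite supply, the outputs are exactly independent with law $\pi_{i+1}$.

There are $B_i\le B$ cosets. By Chernoff's bound, except with probability $Q^{-2}$, each coset is chosen at most $2M'/B_i$ times and contains at least $4M'/B_i$ of the first $8M'$ samples. So $8M'$ samples suffice. Starting from $8^aM$ samples, we obtain at least $M$ at every level.

*3) Descent.* The value $\phi_i(\omega)$ depends only on $\omega\bmod|H_i|$. Parseval's identity gives

$$\sum_{\omega\bmod|H_i|}|\phi_i(\omega)|^2\le1.$$

By Hoeffding's inequality, averages of $M$ samples estimate all these values, at all levels, to within $\theta/4$, except with probability $1/Q$.

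Start with the single residue at level $a$. At level $i=a-1,\dots,0$, examine the at most $B$ lifts of each surviving residue. Keep those whose estimate has modulus at least $3\theta/4$. Every desired $\omega$ survives, and Parseval's identity allows at most $4\theta^{-2}$ survivors per level.

*4) Pruning.* Estimate $\phi$ at the candidates from $C\theta_0^{-2}\log Q$ fresh samples of $\pi$. With probability at least $0.999$, all errors are at most $\theta_0/4$. Keep the candidates whose estimate has modulus at least $3\theta_0/4$, and call this list $\Lambda$.

In $L^2(\pi)$, the characters indexed by $\Lambda$ have a Gram matrix of norm at most $1+|\Lambda|\eta$. Since $|u|\le1$,

$$|\Lambda|\theta_0^2/4\le\sum_{\omega\in\Lambda}|\phi(\omega)|^2\le1+|\Lambda|\eta .$$

Hence $|\Lambda|\le8/\theta_0^2$.

Steps 1–3 run only when $Q\ge M$, so the total failure probability is at most $0.01$ for large $C$. Since $8^a\le1/\theta$ and $\theta\le\theta_0^2$, the time in either case is $O(B^2\theta^{-4}\log^2Q)$. Finally, $B\le2Q^{1/a}$, $2^a\le2\sqrt{\chi_0}$ and $J+1\le5\log Q/\log(1/\eta)$. These give the stated bound. ∎

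### C. Proof of Lemma 4

a) Let $x(j)=\sum_k\beta_kp_k^j$. The coefficients $\beta_k$ can be very large when poles are close, so we use a representation that avoids them. Put $F(z)=\prod_k(z-p_k)=\sum_iF_iz^i$. Then

$$\sum_k\frac{\beta_k}{z-p_k}=\frac{E(z)}{F(z)},\qquad E(z)=\sum_{i=1}^rF_i\sum_{j<i}z^{i-1-j}x(j).$$

Since $|F_i|\le\binom ri$, we have $|E(z)|\le3^r\|x\|$ for $|z|\le2$.

Let $\mathcal C$ be the boundary of the union of the discs of radius $1/n$ about the poles. Its length is at most $2\pi r/n$, and $|F|\ge n^{-r}$ on it. By the residue theorem,

$$x(j)=\frac1{2\pi\imath}\oint_{\mathcal C}z^j\frac{E(z)}{F(z)}\,dz.$$

By Lemma 1(a), every $z\in\mathcal C$ equals $\mathrm e(\omega_k/Q)e^{\zeta/n}$ for some $k$ and some $|\zeta|\le\rho+5$. Replace $e^{\zeta j/n}$ in the integral by its first $D$ Taylor terms. This produces an element of $\mathcal U$. The Taylor remainder is at most $2^{-D}e^{2|\zeta|}$, so the distance from $x$ to $\mathcal U$ is at most

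$$r(3n)^re^{2\rho+10}\,2^{-D}\|x\|\le\delta\|x\|.$$

b) We must show that $|v(j)|^2\le\mu_1\|v\|^2/n$ for all $v\in\mathcal U$. This is trivial if $n\le\mu_1$. Otherwise we use an annihilating polynomial, following the method of Halász and Kós [19].

Put $d=\lfloor(n-1)/(2N)\rfloor$ and $b=d^{-1/d}$. The polynomial

$$h(z)=(1-z)\frac{1-b^dz^d}{1-bz}$$

has degree $d$, with $h(0)=1$ and $h(1)=0$. On the unit circle, $|1-bz|^2\ge b|1-z|^2$. Therefore

$$|h(z)|\le b^{-1/2}(1+1/d)\le e^{(1+\log d)/d}.$$

Let $H(z)=\prod_{\omega\in\Lambda}h(\mathrm e(-\omega/Q)z)^D=1+\sum_{i=1}^{Nd}H_iz^i$. It vanishes to order at least $D$ at every $\mathrm e(\omega/Q)$ with $\omega\in\Lambda$. Thus $v(j)=-\sum_{i\ge1}H_iv(j+i)$ for $j\le(n-1)/2$. By Parseval's identity and $n>\mu_1$,

$$\sum_{i\ge1}|H_i|^2\le e^{2N(1+\log d)/d}-1\le\mu_1/n.$$

Cauchy–Schwarz proves the claim for these $j$. Reversing time proves it for the others.

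c) The Gram matrix of the spanning sequences consists of rescaled sums $S_i(n)=\sum_{j<n}j^i\zeta^j$ with $i<2D$ and $|\zeta|=1$. They satisfy

$$S_i(2n)=S_i(n)+\zeta^n\sum_{e\le i}\binom ie n^{i-e}S_e(n),\qquad S_i(n+1)=S_i(n)+n^i\zeta^n.$$

So the Gram matrix costs $O(N^2\log n)$ operations. Its eigendecomposition expresses an orthonormal basis in terms of the spanning sequences, which can be evaluated directly at any $j$. ∎

## Appendix C: Lemma for Linear Convergence

**Lemma 5 (Refinement).** Suppose $U$ is independent of the batches and satisfies Lemma 4(a), with $\max_j\|g_j\|^2\le\mu_1\le\Theta^C$. If (4) holds for large enough $C_0$, then step 4 achieves (5) with probability at least $0.98$.

*Proof.* Put $Z=X_\star U/\sqrt n$, and let $P_\star$ project onto its row space. Lemmas 1(b) and 4(a) give $\operatorname{rank}Z=r$, $\|Z\|_F\le1$ and $\sigma_r^2(Z)\ge\gamma$.

For $x\in\mathcal S$ and $z=xU/\sqrt n$, we have $\|x\|^2\le2n\|z\|^2$ and

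$$|zg_j^H|=|(xUU^H)(j)|\le\big(\sqrt{\rho/n}+\delta\big)\|x\|.$$

Hence $\|g_jP_\star\|^2\le8\rho$ for every $j$.

*One batch.* Fix the current $\hat Z$, with corresponding signal rows $\hat x_l$. Put $e_l=\|x_l-\hat x_l\|^2/n+\sigma^2$, so that

$$\sum_le_l\le\mathcal E:=\|Z-\hat Z\|_F^2+\delta^2+s\sigma^2.$$

Since $\mathbb E\,g_j^Hg_j=I$, the rows of $\Xi=\mathcal Y(\hat Z)-Z$ are independent and centered. For every fixed matrix $P$, (3) gives

$$\mathbb E\|\Xi(l,:)P\|^2\le\frac{e_l}{\hat m}\max_j\|g_jP\|^2. \tag{10}$$

For $A=\mathcal Y(0)$ we have $e_l=v_l$. So (8) and (10) give $\mathbb E\|A(l,:)\|^2\le3\alpha\mu_1$. By independence of the rows and batches,

$$\mathbb E\|(A-Z)^HZ\|_F^2\le\frac{2\alpha\mu_1}{\hat m},\qquad\mathbb E\|A^H(Y-Z)\|_F^2\le\frac{3\alpha\mu_1^2}{\hat m}\mathcal E.$$

*One round.* Define

$$\zeta=\frac4\gamma\|A^H(Y-Z)\|_F,\qquad\beta_1=\frac{48\alpha\mu_1^2}{\gamma^2\hat m},$$

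so that $\mathbb E\zeta^2\le\beta_1\mathcal E$. Call the round good if $\|(A-Z)^HZ\|\le\gamma/2$ and $\mu_1\zeta^2\le1$. Given the past, it fails to be good with probability at most $\beta_1(1+\mu_1\mathcal E)$.

In a good round, $A^HZ$ has the same row space as $Z$, and $\sigma_r(A^HZ)\ge\gamma/2$. The matrix $A^HYP$ is a best rank-$r$ approximation of $A^HY$. Therefore

$$\frac\gamma2\|P_\star(I-P)\|_F\le\|A^HZ(I-P)\|_F\le2\|A^H(Y-Z)\|_F.$$

The two projections have equal rank, so $\|P-P_\star\|=\|P_\star(I-P)\|\le\zeta$. It follows that

$$\|Z(I-P)\|_F\le\zeta,\qquad \|g_jP\|^2\le16\rho+2\mu_1\zeta^2\le18\rho.$$

The new error is the orthogonal sum $Z(I-P)-(Y'-Z)P$, and $Y'$ is independent of $P$ given the past. By (10),

$$\mathbb E\big[\|Z-Y'P\|_F^2\,\mathbf 1_{\rm good}\mid\text{past}\big]\le\beta\mathcal E,\qquad\beta=\beta_1+18\rho/\hat m.$$

Since $\beta_1\le\Theta^C/\Gamma$, condition (4) ensures that $\beta\le1/2$, $\beta_1\le\Gamma^{-1/2}$ and $6T\mu_1\beta_1\le0.01$.

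*All rounds.* Let $\Delta_i$ be the expectation of $\|Z-\hat Z\|_F^2$ after $i$ rounds, restricted to the event that all of them were good. Then $\Delta_0\le1$ and $\Delta_{i+1}\le\beta(\Delta_i+\delta^2+s\sigma^2)$. Hence

$$\Delta_i\le2^{-i}+2\beta(\delta^2+s\sigma^2)\le3.$$

The probability that a given round is the first bad one is therefore at most $6\mu_1\beta_1$. All rounds are good with probability at least $0.99$. By Markov's inequality, with probability at least $0.98$,

$$\frac1n\|\hat X-X_\star\|_F^2\le100\Delta_T+\delta^2\le\varepsilon^2+200\beta s\sigma^2.$$

This implies (5). ∎

## Appendix D: From Phase Noise to White Noise

**Lemma 6.** Let $\sigma_0\le1/2$ and $0<h\le1$. Suppose $0<\nu\le\sigma_0^2/(4e^2)$, and put $\nu'=h\lfloor\nu/h\rfloor$. There is a randomized map, depending only on $\sigma_0,h,\nu'$ and costing $O(1/h)$ operations, with the following property. For every real $\vartheta$, it sends $e^{\imath(\vartheta+\xi)}$ with $\xi\sim\mathcal N(0,\nu)$ to a variable whose law is within total variation

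$$O\big(\sqrt h/\sigma_0^2+e^{-1/(2\nu)}\big)$$

of $\mathcal{CN}(e^{\imath\vartheta},\sigma_0^2)$.

*Proof.* Put $t_0=\sigma_0^2/2$. Let $W$ be a standard real Brownian motion, and let $g$ have independent standard normal real and imaginary parts. Take $W$, $g$ and $\xi$ independent. Define $\tau(v)=\int_0^ve^{2W_x}dx$, and first consider the ideal output

$$y=e^{W_\nu}e^{\imath(\vartheta+\xi)}+\sqrt{(t_0-\tau(\nu))_+}\;g. \tag{11}$$

Write $\xi=W'_\nu$ for a second, independent Brownian motion. By Lévy's conformal invariance theorem [20, Sec. 7.2],

$$\exp(\imath\vartheta+W_v+\imath W'_v)=B_{\tau(v)}\qquad(v\ge0)$$

for a planar Brownian motion $B$ started at $e^{\imath\vartheta}$. The time $\tau(\nu)$ is a stopping time for $B$, because it is the first $t$ with $\int_0^t|B_x|^{-2}dx=\nu$.

By the strong Markov property, $y$ can be coupled to equal $B_{t_0}$ whenever $\tau(\nu)\le t_0$. The variable $B_{t_0}$ has the desired law. On the event $\max_{v\le\nu}W_v\le1$, we have $\tau(\nu)\le t_0/2$. By the reflection principle, this event fails with probability at most $2e^{-1/(2\nu)}$.

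The actual map is (11) with $W_\nu$ replaced by $W_{\nu'}$ and $\tau(\nu)$ replaced by $\tau'=h\sum_{0\le i<\nu'/h}e^{2W_{ih}}$. Brownian increments over time at most $h$ have $L^2$ norm at most $\sqrt h$, so

$$\mathbb E|e^{W_\nu}-e^{W_{\nu'}}|+\mathbb E|\tau(\nu)-\tau'|=O(\sqrt h).$$

Condition on $W$ and $\xi$. On the event above, both outputs are Gaussian with variance at least $t_0/2$ in each coordinate. Their total variation distance is at most

$$C\big(|e^{W_\nu}-e^{W_{\nu'}}|+|\tau(\nu)-\tau'|\big)/t_0.$$

Taking expectations completes the proof. ∎
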